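# Limits of variance reduction with volume-preserving integrator snippets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that expectations under a density $\pi$ on $\mathbb R^d$ are to be estimated, and that $\pi$ has been augmented with a Gaussian velocity. The integrator snippet estimator of Andrieu, Camara Escudero and Zhang replaces one draw with a weighted average over $T+1$ deterministic images of a seed. They showed that this never increases the variance, and asked which dynamics reduces it most. We answer this question in high dimension for volume-preserving maps and non-negative weights, with seeds drawn exactly from the snippet mixture. The maps may depend on $\pi$ in any way and need not conserve energy. In the worst case over smooth log-concave targets and square-integrable test functions, the best snippet leaves a fraction $2/3+o(1)$ of the variance whenever $T\to\infty$ and $\log T=o(\sqrt d)$. Hamilton's exact flow, sampled with a random step, attains this value. The fraction tends to zero when $\log T/\sqrt d\to\infty$.

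For an arbitrary target and a bounded test function we identify the optimum itself. In the first regime above it is asymptotically the variance of the microcanonical average. For every $T$ it is, up to explicit errors, the variance left by the best partition of phase space into cells on which the density varies by a factor of about $T$. This factor becomes $T^2$ if the weights may depend on the state. The maps that we construct to attain these values are only measurable.

## 1 Overview and motivation: how much variance can a snippet remove?

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$, let $\varpi$ be the standard normal density, and put $\mu=\pi\otimes\varpi$ on $\mathsf Z=\mathbb R^d\times\mathbb R^d$. We write $z=(x,v)$ and call $H:=-\log\mu$ the energy; up to a constant it equals $U(x)+|v|^2/2$. Test functions $f$ depend on $x$ only, $\|\cdot\|$ is the $L^2$ norm and ${\rm sd}$ is the standard deviation. Throughout, $d\ge2$, $T\ge1$ and
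$$L:=\log(T+1).$$
The following is the construction of [1], including the state-dependent weights of [1, Section 2.4].

**Definition 1.** A *scheme of length $T$* consists of bimeasurable bijections $\psi_0,\dots,\psi_T$ of $\mathsf Z$, defined up to null sets, and weights $\omega_k\colon\mathsf Z\to[0,1]$ with $\sum_k\omega_k=1$. It is *volume-preserving* if each $\psi_k$ preserves Lebesgue measure, and *uniform* if $\omega_k\equiv1/(T+1)$.

Draw $Z\sim\mu$, draw $K$ with probabilities $\omega_k(Z)$, and define the *seed* $\check Z:=\psi_K^{-1}(Z)$. With $J_k$ the Jacobian of $\psi_k$, which is one in the volume-preserving case, the pair $(K,\check Z)$ has density
$$\bar\mu(k,z)=(\omega_k\mu)\circ\psi_k(z)\,J_k(z).$$
The marginal $\bar\mu(z)=\sum_k\bar\mu(k,z)$ is the mixture targeted by the samplers of [1]. The folded estimator of $\pi(f)$ is
$$\check f(\check Z):=\sum_{k=0}^T\bar\mu(k\mid\check Z)\,f\circ\psi_k(\check Z)=\mathbb E\big(f(Z)\mid\check Z\big).$$
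It is unbiased, and by [1, Proposition 5] its variance is
$$\mathcal V(f)={\rm var}_\pi(f)-\mathbb E\big[\big(f(Z)-\check f(\check Z)\big)^2\big]\le{\rm var}_\pi(f).\tag{1}$$
As in [1, Section 3.3], a scheme may be *randomised* by a parameter drawn independently of $Z$, such as a stepsize. Then $\mathcal V(f)$ is averaged over the parameter. Lower bounds for a fixed $f$ therefore need only be proved without randomisation.

**Example 2.** The powers of the leapfrog integrator form a volume-preserving scheme, for any stepsize and any potential. So do the THUG and SNUG integrators of [1, Appendix F], exact Hamiltonian flows, and normalising flows with unit Jacobian.

Identity (1) drives the stepsize adaptation in [1], and Appendix H.3 of that paper asks for the flow that minimises $\mathcal V(f)$. If the maps conserve $H$, then plainly $\mathcal V(f)\ge{\rm var}(\mathbb E(f\mid H))$, the variance of the microcanonical average. But the reweighting frees snippets from conserving energy, and a well-designed long snippet might be expected to do much better. We show that in high dimension this requires a length exponential in $\sqrt d$.

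Let $\mathcal C_d$ be the set of densities $e^{-U}$ with $U\colon\mathbb R^d\to\mathbb R$ smooth and convex, and define
$$\rho(d,T):=\sup_{\pi\in\mathcal C_d}\ \inf_{\text{schemes}}\ \sup_{f}\ \frac{\mathcal V(f)}{{\rm var}_\pi(f)}.$$
The infimum is over volume-preserving schemes of length $T$, possibly randomised, and $f$ ranges over the non-constant functions in $L^2(\pi)$. Identity (1) gives $\rho\le1$.

**Theorem 3.** *For all $d\ge2$ and $T\ge1$,*

1. $\rho(d,T)\ge\dfrac23-\dfrac{L+2}{\sqrt d}$;
2. $\rho(d,T)\le\dfrac23+\dfrac1{3(T+1)}$, *even if the infimum is restricted to Hamilton's exact flow with uniform weights and a random step;*
3. $\rho(d,T)\le162\sqrt d/L$.

Thus $2/3$ is the limiting worst-case constant when $T\to\infty$ and $\log T=o(\sqrt d)$, and the scale $\sqrt d$ cannot be enlarged.

Section 2 proves the first two statements, gives extensions to Jacobians, signed weights and the unfolded estimator, and discusses earlier work. Section 3 treats arbitrary targets. It characterises the optimal variance for bounded test functions (Theorems 12 and 13) and then proves the third statement. Section 4 is a short discussion. Appendix A lists the classical facts that we use, labelled (F1)–(F4), and Appendix B contains two deferred proofs.

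## 2 An introductory example

We begin with the estimation of $\pi(U)$ for a product target, which turns out to be an asymptotically worst case.

### 2.1 The seed determines the energy

Define
$$S:=-\log\bar\mu(\check Z),\qquad A:=-\log\bar\mu(K\mid\check Z),\qquad B:=-\log\omega_K(Z).$$
The variable $S$ is a function of the seed, and it predicts $H(Z)$ whatever the maps are.

**Lemma 4.** *For any scheme whose maps have Jacobians $J_k$,*

1. $H(Z)-S=A-B+\log J_K(\check Z)$ *almost surely;*
2. $A,B\ge0$, *and each exceeds $L+t$ with probability at most $e^{-t}$, for $t\ge0$;*
3. $\|A-B\|\le L+2$.

*Proof.* The first statement is the logarithm of
$$\bar\mu(K\mid\check Z)=\omega_K(Z)\,\mu(Z)\,J_K(\check Z)/\bar\mu(\check Z).$$
In a probability vector of length $T+1$, the entries below $e^{-t}/(T+1)$ have total mass at most $e^{-t}$. Applying this to $\bar\mu(\cdot\mid\check Z)$ and to $\omega_\cdot(Z)$ gives the second statement. Consequently $|A-B|\le\max(A,B)$ is stochastically dominated by $L+\log2$ plus a standard exponential variable. Its second moment is at most $(L+\log2+1)^2+1\le(L+2)^2$. ∎

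### 2.2 A lower bound

**Proposition 5.** *Assume $H\in L^2(\mu)$. For any volume-preserving scheme and any non-constant $f\in L^2(\pi)$,*
$$\frac{\mathcal V(f)}{{\rm var}_\pi(f)}\ge{\rm corr}_\mu(f,H)^2-\frac{L+2}{{\rm sd}_\mu(H)}.$$

*Proof.* Centre $f$. Let $\Pi:=\mathbb E(\cdot\mid\check Z)$, let $h$ be $H(Z)$ standardised, and put $\delta:=\|h-\Pi h\|$. Since $S$ is a function of $\check Z$, Lemma 4 gives $\delta\le(L+2)/{\rm sd}(H)$. There is nothing to prove if $\delta=1$.

Otherwise let $h':=\Pi h/\|\Pi h\|$. The sine of the angle between the unit vectors $h$ and $h'$ is $\delta$, so the orthogonal projections onto them differ by $\delta$ in operator norm. As $h'$ lies in the range of $\Pi$,
$$\mathcal V(f)=\|\Pi f\|^2\ge\langle f,h'\rangle^2\ge\langle f,h\rangle^2-\delta\|f\|^2.\qquad∎$$

**Example 6.** Take $f=U$. Then ${\rm var}(H)={\rm var}(U)+d/2$ and ${\rm corr}(U,H)^2={\rm var}(U)/{\rm var}(H)$. For the Laplace target $\pi(x)\propto\exp(-\sum_i|x_i|)$ we have ${\rm var}(U)=d$, and hence
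$$\frac{\mathcal V(U)}{{\rm var}_\pi(U)}\ge\frac23-\frac{L+2}{\sqrt{3d/2}}.$$
With $d=10^4$ and $T=10^3$, at least $59\%$ of the variance survives every volume-preserving scheme. For any Gaussian target ${\rm var}(U)=d/2$, and the bound is $1/2-(L+2)/\sqrt d$.

*Proof of Theorem 3(1).* The potentials $U_a(x)=\sum_i(a^2+x_i^2)^{1/2}+{\rm const}$, $a>0$, define members of $\mathcal C_d$. By dominated convergence, the variance of $U_a$ under $e^{-U_a}$ tends to $d$ as $a\downarrow0$. Apply Proposition 5 with $f=U_a$ and let $a\downarrow0$. ∎

### 2.3 Hamilton's flow attains the bound

Let $\pi\in\mathcal C_d$ and let $\Psi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla U(x)$. It exists for all times because $H$ has compact sublevel sets, and it preserves volume and $\mu$. Let $C_P<\infty$ be the Poincaré constant of $\pi$, see (F2), and put
$$\mathcal A_\tau f:=\frac1\tau\int_0^\tau f\circ\Psi_t\,{\rm d}t.$$

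**Proposition 7.** *For $\pi\in\mathcal C_d$, centred $f\in L^2(\pi)$ and $\tau>0$,*
$$\|\mathcal A_\tau f\|\le\gamma_\tau\|f\|,\qquad\gamma_\tau:=\sqrt{2/3}+\frac{2\sqrt{C_P}}{3\tau}.$$

*Proof.* The operator $\mathcal A_\tau$ is a contraction of $L^2(\mu)$. By (F2) we may therefore assume that $f=\Delta u-\nabla U\cdot\nabla u$ with $u\in C_c^\infty$. Set
$$g(x,v):=v\cdot\nabla u(x),\qquad q(x,v):=v^\top\nabla^2u(x)\,v-\Delta u(x).$$
Then $\frac{\rm d}{{\rm d}t}g\circ\Psi_t=(f+q)\circ\Psi_t$, so that
$$\mathcal A_\tau f=\mathcal A_\tau\big(\tfrac23f-\tfrac13q\big)+\frac{g\circ\Psi_\tau-g}{3\tau}.$$

Given $x$, the variable $q$ has mean zero and variance $2|\nabla^2u(x)|_{\rm F}^2$. Hence $q$ is orthogonal to $f$, and Bochner's identity with the convexity of $U$ gives $\|q\|^2\le2\|f\|^2$. It follows that
$$\|\tfrac23f-\tfrac13q\|^2\le\big(\tfrac49+\tfrac29\big)\|f\|^2=\tfrac23\|f\|^2.$$
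Finally $\|g\|^2=\|\nabla u\|^2=-\langle u,f\rangle\le\sqrt{C_P}\,\|\nabla u\|\,\|f\|$, so $\|g\|\le\sqrt{C_P}\,\|f\|$. ∎

*Proof of Theorem 3(2).* Take $\psi_k=\Psi_{k\epsilon}$ with uniform weights, where $\epsilon$ has density $2(\tau-\epsilon)/\tau^2$ on $[0,\tau]$. Then $\bar\mu=\mu$ and $\check f$ is the plain average of the $f\circ\psi_k$. For centred $f$ let $c(t):=\langle f,f\circ\Psi_t\rangle$, an even function. For every integer $j\ge1$,
$$\mathbb E\,c(j\epsilon)=\frac2{(j\tau)^2}\int_0^{j\tau}(j\tau-t)\,c(t)\,{\rm d}t=\|\mathcal A_{j\tau}f\|^2\le\gamma_\tau^2\|f\|^2.$$
Therefore
$$\mathcal V(f)=\frac1{(T+1)^2}\sum_{k,l=0}^T\mathbb E\,c\big((k-l)\epsilon\big)\le\frac{1+T\gamma_\tau^2}{T+1}\,\|f\|^2,$$
and we let $\tau\to\infty$. ∎

**Remark 8.** The Gaussian constant $1/2$ of Example 6 is attained too. For $\pi=\mathcal N(0,{\rm diag}(\sigma_i^2))$, the operator $f\mapsto\mathbb E(f\circ\Psi_t\mid x)$ is diagonal in the Hermite basis, with eigenvalues $\prod_i\cos^{n_i}(t/\sigma_i)$. In degree one their time averages tend to zero. In higher degrees they are at most $\{\cos^2(t/\sigma_i)+\cos^2(t/\sigma_j)\}/2$ for some $i,j$. Hence $\|\mathcal A_\tau f\|^2\le(1/2+o(1))\|f\|^2$ as $\tau\to\infty$, uniformly over centred $f$.

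### 2.4 Direct extensions

**More auxiliary variables.** The proof of Proposition 5 applies to any density $\mu$ on a Euclidean space with $H\in L^2(\mu)$. With $r$ independent Gaussian velocities instead of one, the constant $2/3$ in Example 6 becomes $2/(r+2)$.

**The unfolded estimator and signed weights.** The SMC sampler of [1] reweights seeds that represent another distribution $\nu$, and [1, Appendix H.2.2] suggests using negative weights. Accordingly, let the $\psi_k$ preserve volume, and let the real-valued functions $\omega_k$ satisfy $\sum_k\omega_k=1$ and $\sum_k|\omega_k|\le W$. Let $\nu$ be any probability density that is positive wherever some $(\omega_k\mu)\circ\psi_k$ is non-zero. With $N\to\infty$ independent seeds from $\nu$, the self-normalised estimator of [1, Appendix H.2] has asymptotic variance
$$\sigma^2(f):=\nu(Y^2),\qquad Y:=\frac1\nu\sum_{k=0}^T\big\{\omega_k\,(f-\pi(f))\,\mu\big\}\circ\psi_k.$$

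**Proposition 9.** *For the Laplace target and any such choices with $WL=o(\sqrt d)$,*
$$\liminf_{d\to\infty}\frac{\sigma^2(U)}{{\rm var}_\pi(U)}\ge\frac23\,(\mathbb E|G|)^2>0.42,\qquad G\sim\mathcal N(0,1).$$

In this regime the $N(T+1)$ weighted particles are worth fewer than $2.4N$ independent draws for estimating $\pi(U)$.

**Jacobians.** By Lemma 4, Proposition 5 remains true for maps that change volume if $L+2$ is replaced with $L+2+{\rm sd}(\log J_K(\check Z))$. So when $L=o(\sqrt d)$, escaping Example 6 requires log-Jacobians that fluctuate on the scale $\sqrt d$.

Some restriction on the maps is necessary. By (F1) there are $\mu$-preserving maps that make the $T+1$ positions independent, which gives $\mathcal V(f)={\rm var}_\pi(f)/(T+1)$. However, many integrators that change volume meet a second obstruction, which depends on neither $T$ nor the Jacobians.

**Proposition 10.** *Let $d\ge3$ and $\pi=\mathcal N(0,{\rm Id})$. If every $\psi_k$ is a bijection commuting with $(x,v)\mapsto(Ox,Ov)$ for all orthogonal matrices $O$, then $f(x)=x_1^2$ satisfies*
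$$\frac{\mathcal V(f)}{{\rm var}_\pi(f)}\ge\frac{d-2}{2(d+2)}.$$

This covers the conformal Hamiltonian integrator of [15] with a scalar mass, whose use is proposed in [1, Section 2.6]. Both propositions are proved in Appendix B.

### 2.5 Links to the literature

The energy has long been known as a slow variable of Monte Carlo algorithms. Caracciolo, Pelissetto and Sokal [6] bound its autocorrelation time from below for Metropolis algorithms with symmetric proposals. Neal [11] and Betancourt [4] discuss its random walk in Hamiltonian Monte Carlo, and [1, Appendix H.3.1] relates snippets to microcanonical averages. These arguments concern Metropolis steps or energy-conserving flows. Pozza and Zanella [12] prove that the gain from many proposals is at most polylogarithmic for random walk proposals on strongly log-concave smooth targets. We are not aware of an earlier determination of the best variance over arbitrary volume-preserving maps.

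Proposition 7 uses existing ideas. The corrector $v\cdot\nabla u$ and Bochner's identity are standard in hypocoercivity [7, 9]. Wang et al. [16] found a universal factor $2/3$ for time-averaged Hamiltonian flow in convex optimisation, and Mitra et al. [10] prove a related averaging inequality in relative entropy. Proposition 7 is a variance counterpart of these results. What is new in Theorem 3 is that no volume-preserving scheme of length $e^{o(\sqrt d)}$ improves on this constant, and that this range of lengths is sharp.

## 3 Optimal snippets for an arbitrary target

In Sections 3.1 and 3.2, $\pi$ is any probability density.

### 3.1 Snippets and partitions

A countable Borel partition $\mathcal Q$ of $\{\mu>0\}$ has *width at most $\ell$* if $H$ oscillates by at most $\ell$ on each cell. Equivalently, $\mu$ varies on each cell by a factor of at most $e^\ell$. Define
$$\mathsf s_f(\ell):=\inf\big\{{\rm var}\big(\mathbb E_\mu(f\mid\mathcal Q)\big):\mathcal Q\text{ has width at most }\ell\big\}.$$
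We first show that a snippet can imitate conditioning on a partition. Write $\xi(z):=(x,|v|)$, and note that $f$ and $\mu$ are functions of $\xi$.

**Proposition 11.** *Let $\mathcal Q$ be a countable Borel partition of $\{\mu>0\}$, and let $M\colon\{\mu>0\}\to\llbracket1,T+1\rrbracket$ be a Borel function of $\xi$ on each cell. Assume that $\mu/M$ varies by a factor of at most $R$ on each cell. Then*

1. *there is a volume-preserving scheme of length $T$ such that, for all $f\in L^2(\pi)$,*
$$\mathcal V(f)\le{\rm var}\big(\mathbb E_\mu(f\mid\mathcal Q)\big)+\frac{2R}{T+1}\,{\rm var}_\pi(f);$$
2. *if $M\equiv T+1$, the scheme can be taken uniform, with $\psi_k=\psi^k$ for a single map $\psi$.*

*Proof.* Put $n:=T+1$. The maps will preserve each cell and be the identity on $\{\mu=0\}$. Fix a cell $C$ of positive volume. Its volume is finite, because $\mu$ is bounded away from zero on it.

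*The weights.* By (F1), under the uniform law on $C$ there is a variable $\kappa$ that is uniform on $\llbracket0,T\rrbracket$ and independent of $\xi$. Let
$$D_k:=\{z\in C:(k-\kappa(z))\bmod n<M(z)\},\qquad\omega_k:=\mathbf 1_{D_k}/M\ \text{ on }C.$$
Each $z\in C$ lies in exactly $M(z)$ of these sets, so the weights sum to one. Given $\xi$, each $D_k$ has probability $M/n$. Hence the $D_k$ have equal volumes, and $\xi$ has the same law $\lambda$ under the uniform distribution on each of them.

*The maps.* Let $\Omega$ be the product space with law $(\lambda\otimes{\rm Leb}_{[0,1]})^{\otimes n}$, and let $\xi_0,\dots,\xi_T$ be its $\lambda$-distributed coordinates. By (F1) there are isomorphisms $\Phi_k$ from $D_k$, with its uniform law, onto $\Omega$ such that $\xi_k\circ\Phi_k=\xi$. Define $\psi_k:=\Phi_k^{-1}\circ\Phi_0$ on $D_0$. Extend it by any volume-preserving isomorphism from $C\setminus D_0$ onto $C\setminus D_k$.

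If $M\equiv n$, all the $D_k$ equal $C$. We may then take $\Phi_k=\theta^{-k}\circ\Phi_0$, where $\theta$ is the cyclic shift of $\Omega$ with $\xi_0\circ\theta^k=\xi_k$. This gives $\psi_k=\psi^k$ for $\psi=\Phi_0^{-1}\circ\theta\circ\Phi_0$.

*The variance.* Let $w$ be $\mu/M$ on $C$, regarded as a function of $\xi$ and normalised so that $\lambda(w)=1$. Then $w\le R$. Write $w_k:=w(\xi_k)$ and $f_k:=f(\xi_k)$. Given $Z\in C$, the seed lies in $D_0$, and $(K,\Phi_0(\check Z))$ has density $w_k/n$ on $\llbracket0,T\rrbracket\times\Omega$. In particular $\xi(Z)$ has law $w\lambda$. By exchangeability, and then Jensen's inequality in $w_2,\dots,w_T$,
$$\begin{aligned}
\mathbb E\big[(f(Z)-\check f(\check Z))^2\mid Z\in C\big]
&=\mathbb E_\Omega\frac{\sum_{k,l}w_kw_l(f_k-f_l)^2}{2n\sum_jw_j}
=\frac T2\,\mathbb E_\Omega\frac{w_0w_1(f_0-f_1)^2}{\sum_jw_j}\\
&\ge\frac T{2R+T-1}\,{\rm var}_\mu(f\mid C).
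\end{aligned}$$
This last step is the familiar bound for iterated sampling importance resampling [2]. The prefactor is at least $1-2R/n$. Averaging over the cells and using (1) concludes the proof. ∎

Lemma 4 provides a converse. Let $\mathcal V^*_1(f)$ be the infimum of $\mathcal V(f)$ over uniform volume-preserving schemes of length $T$, and let $\mathcal V^*_2(f)$ be the infimum when state-dependent weights are allowed.

**Theorem 12.** *For any $\pi$, any $f$ with values in $[0,1]$, any $t\in[0,L)$ and $c\in\{1,2\}$,*
$$\mathsf s_f\big(cL+ct+1\big)-c\,e^{-t}\ \le\ \mathcal V^*_c(f)\ \le\ \mathsf s_f(cL-t)+e^{-t}.$$

A uniform snippet can therefore average across density ratios of order $T$. State-dependent weights raise this to $T^2$, and no further.

*Proof.* For the upper bound, fix a partition of width at most $cL-t$ and recall that ${\rm var}_\pi(f)\le1/4$. If $c=1$, apply Proposition 11 with $M\equiv n=T+1$ and $R=ne^{-t}$.

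If $c=2$, take $M:=\lceil n\mu/s_C\rceil$ on the cell $C$, where $s_C:=\sup_C\mu$. Then $\mu/M\le s_C/n$. Where $M\ge2$ we have $\mu/M\ge s_C/(2n)$, and where $M=1$ we have $\mu/M\ge s_Ce^t/n^2$. So Proposition 11 applies with $R=2ne^{-t}$, and its last term is at most $e^{-t}$.

For the lower bound, fix a scheme and let $E:=\{A\le L+t,\ B\le L+t\}$. For uniform weights $B=L$. In both cases Lemma 4 shows that $\mathbb P(E^\complement)\le ce^{-t}$, and that on $E$ the difference $H(Z)-S$ lies in a fixed interval of length $c(L+t)$. Define the label
$$I:=(0,\lfloor S\rfloor)\ \text{ on }E,\qquad I:=(1,\lfloor H(Z)\rfloor)\ \text{ on }E^\complement.$$
Each value of $I$ confines $H(Z)$ to an interval of length $c(L+t)+1$.

Under $\mu$, the direction $v/|v|$ is non-atomic and independent of $\xi$. Using it as a source of randomness, we obtain a Borel function $Q$ on $\mathsf Z$ such that $(\xi(Z),Q(Z))$ has the law of $(\xi(Z),I)$. After modification on a null set, the level sets of $Q$ form a partition of width at most $c(L+t)+1$. Hence
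$${\rm var}\big(\mathbb E(f\mid I)\big)\ge\mathsf s_f(cL+ct+1).$$

Finally let $\chi(j):=\mathbb E(f\mid I=(0,j))\in[0,1]$, with $\chi(j):=0$ if that label has probability zero. Since $\chi(\lfloor S\rfloor)$ is a function of the seed,
$$\mathbb E(f-\check f)^2\le\mathbb E\big(f-\chi(\lfloor S\rfloor)\big)^2\le\mathbb E\,{\rm var}(f\mid I)+\mathbb P(E^\complement).$$
We conclude with (1). ∎

### 3.2 Short snippets: the microcanonical average is optimal

The kinetic energy alone spreads $H$ over a range of order $\sqrt d$. This gives a bound that is uniform over all targets, with no smoothness, moment or convexity assumption.

**Theorem 13.** *For $d\ge3$, any $\pi$ and any $f$ with values in $[0,1]$,*
$${\rm var}\big(\mathbb E_\mu(f\mid H)\big)-\frac{8(L+\log d)}{\sqrt d}\ \le\ \mathcal V_2^*(f)\ \le\ \mathcal V_1^*(f)\ \le\ {\rm var}\big(\mathbb E_\mu(f\mid H)\big)+\frac1{T+1}.$$

*Proof.* For the upper bound, apply Proposition 11 to the level sets of $\lfloor H/\log2\rfloor$, with $M\equiv T+1$ and $R=2$.

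For the lower bound, let $g$ be the density of $H-U$, which is a translate of the Gamma$(d/2)$ density. It is absolutely continuous and unimodal. With $a:=d/2-1$, Stirling's inequality gives
$$\max g=\frac{(a/e)^a}{\Gamma(a+1)}\le\frac1{\sqrt{6a}}\le\frac1{\sqrt d}.$$
Define
$$p(h):=\mathbb E_\pi\,g(h-U),\qquad q(h):=\mathbb E_\pi\big[(f-\tfrac12)\,g(h-U)\big],\qquad r(h):=\mathbb E_\pi|g'(h-U)|.$$
Then $p$ is the density of $H$, and $\int r=2\max g\le2/\sqrt d$. Set $m:=\frac12+q/p$, with $m:=\frac12$ where $p=0$. This function takes values in $[0,1]$, and $m(H)=\mathbb E(f\mid H)$.

Let $D>0$. Whenever $|s-h|\le D$,
$$p(h)\,|m(h)-m(s)|=\big|q(h)-q(s)-(m(s)-\tfrac12)(p(h)-p(s))\big|\le\int_{h-D}^{h+D}r.$$
Divide by $p(h)$ and integrate against the law of $H$. Together with Lemma 4 and the choice $D=L+\frac12\log d$, this yields
$$\mathbb E|m(H)-m(S)|\le2D\int r+\mathbb P(|H-S|>D)\le\frac{4D+2}{\sqrt d}.$$
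Since $m(S)$ is a function of the seed,
$$\mathbb E(f-\check f)^2\le\mathbb E\big(f-m(S)\big)^2\le\mathbb E\big(f-m(H)\big)^2+2\,\mathbb E|m(H)-m(S)|.$$
Now use (1) and $8D+4\le8(L+\log d)$. ∎

Boltzmann's ergodic hypothesis is discussed in [1, Appendix H.3.1] as an ideal that Hamiltonian snippets may fail to reach. Theorem 13 shows that this ideal is also the asymptotic optimum over all volume-preserving schemes of length $e^{o(\sqrt d)}$.

### 3.3 Long snippets

A single partition may leave some test function almost unchanged. A randomly shifted partition handles all test functions at once.

*Proof of Theorem 3(3).* We may assume $L\ge16\sqrt d$, as otherwise the bound exceeds one. Let $\pi\in\mathcal C_d$. Up to translation, $H$ has density proportional to
$$e^{-h}\int\mathbf 1\{U(x)<h\}\,(h-U(x))^{d/2-1}\,{\rm d}x.$$
The integrand is log-concave in $(x,h)$. By (F3), this density and both of its tail functions are log-concave. By (F4), ${\rm var}(H)\le3d/2$.

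For $i\in\mathbb Z$ define the slab
$$F_i:=\Big\{z:\ i-\tfrac12\le\frac{H(z)-\mu(H)}{8\sqrt d}<i+\tfrac12\Big\},\qquad p_i:=\mu(F_i).$$
Chebyshev's inequality gives $p_0\ge8/9$. The tails $\Lambda_i:=\sum_{j\ge i}p_j$ thus satisfy $\Lambda_1\le\Lambda_0/8$, and log-concavity gives $\Lambda_{i+1}\le\Lambda_i/8$ for all $i\ge0$. Hence $p_{i+1}\le p_i/7$ for $i\ge0$. Symmetrically, $p_{i-1}\le p_i/7$ for $i\le0$.

Let $b:=\lfloor L/(16\sqrt d)\rfloor$, so that $b\ge L/(32\sqrt d)$. Group the slabs into cells of $b$ consecutive ones, choosing uniformly among the $b$ possible offsets. Each resulting partition $\mathcal Q$ has width at most $L/2$.

Let $f$ be centred and put $a_i:=\|f\mathbf 1_{F_i}\|$. Omitting null cells,
$${\rm var}\big(\mathbb E(f\mid\mathcal Q)\big)=\sum_{C\in\mathcal Q}\frac{\mu(f\mathbf 1_C)^2}{\mu(C)}.$$
A cell whose first slab is $F_j$, with $j\ge1$, contributes at most
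$$\Big(\sum_{i\ge j}(p_i/p_j)^{1/2}a_i\Big)^2\le\Big(\sum_{i\ge j}2^{j-i}a_i\Big)^2.$$
Each $j$ starts a cell with probability $1/b$. By Young's convolution inequality, these cells contribute at most $(4/b)\sum_{i\ge1}a_i^2$ on average. The cells to the left of $F_0$ are treated in the same way.

It remains to consider the cell $C_0$ containing $F_0$. We have $\mu(f\mathbf 1_{C_0})=-\sum_{C\ne C_0}\mu(f\mathbf 1_C)$. By the Cauchy–Schwarz inequality, its contribution is at most $(1-p_0)/p_0\le1/8$ times that of all the other cells. The average of ${\rm var}(\mathbb E(f\mid\mathcal Q))$ over the offset is therefore at most $5\|f\|^2/b$.

For each offset apply Proposition 11 with $M\equiv T+1$ and $R=e^{L/2}$. The resulting randomised scheme does not depend on $f$, and
$$\frac{\mathcal V(f)}{{\rm var}_\pi(f)}\le\frac5b+2e^{-L/2}\le\frac{160\sqrt d+2}{L}\le\frac{162\sqrt d}{L}.\qquad∎$$

## 4 Discussion

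The results bear on the trade-off between the number of seeds $N$ and the length $T$, which [1] leaves open. In high dimension, the part of a test function that is explained by the energy is left essentially untouched by volume-preserving snippets of any polynomial length. Reducing that part takes more seeds, more auxiliary randomness or large changes of volume.

Hamilton's flow is optimal in the worst case, but not for each test function. For the standard normal target and $f=x_1^2$ it leaves about half of the variance, by Proposition 10, whereas the microcanonical average leaves a fraction $1/(2d)$. The maps of Section 3 close this gap, but they are existence results and not algorithms.

We have not determined the limit of $\rho(d,T)$ when $\log T/\sqrt d$ tends to a positive constant. Our lower bounds include the leapfrog integrator, but we have not bounded the number of leapfrog steps needed to approach Theorem 3(2). Nor have we analysed the dependence between seeds that resampling creates at finite $N$.

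## A Background results

**(F1)** (Rokhlin [14].) Let $\xi$ be a Borel map on a standard probability space, and assume that the conditional laws given $\xi$ are almost surely non-atomic. Then there is a uniform variable $u$ on $[0,1]$, independent of $\xi$, such that $(\xi,u)$ is an isomorphism onto the product space, up to null sets. Consequently two such spaces on which $\xi$ has the same law are isomorphic by a map that preserves $\xi$.

This applies to $\xi=(x,|v|)$ under any law with a density on $\mathsf Z$. Indeed, given $\xi$, the direction of $v$ has a density on the unit sphere, which is non-atomic because $d\ge2$.

**(F2)** Let $\pi\in\mathcal C_d$ and $\mathcal G:=\Delta-\nabla U\cdot\nabla$. There is a smallest $C_P<\infty$ such that ${\rm var}_\pi(u)\le C_P\|\nabla u\|^2$ for all smooth $u$ [5]. The operator $\mathcal G$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of the constants [3, Chapter 3], so $\mathcal GC_c^\infty$ is dense among the centred functions of $L^2(\pi)$. For $u\in C_c^\infty$, Bochner's identity [3] reads
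$$\|\mathcal Gu\|^2=\mathbb E_\pi\big[\,|\nabla^2u|_{\rm F}^2+\nabla u^\top\nabla^2U\,\nabla u\,\big].$$

**(F3)** (Prékopa [13].) Marginals of log-concave functions are log-concave.

**(F4)** (See [8].) If $\pi=e^{-U}$ is log-concave on $\mathbb R^d$, then ${\rm var}_\pi(U)\le d$.

## B Proofs for Section 2.4

*Proof of Proposition 9.* Let $f$ be $U$ standardised. Consider the auxiliary scheme with the same maps and the weights $\tilde\omega_k:=|\omega_k|/\sum_l|\omega_l|$. Let $s:=-\log\bar\mu$ and $S=s(\check Z)$ refer to this scheme, and note that $Y=0$ wherever $\bar\mu=0$. For Lipschitz $\chi\colon\mathbb R\to[-1,1]$, a change of variables gives
$$\sigma(f)\ge\nu\big(Y\,\chi\circ s\big)=\mathbb E_\mu\sum_{k=0}^T\omega_k\,f\;\chi\circ s\circ\psi_k^{-1}.$$
Now use $\sum_k\omega_k=1$ and $|\omega_k|\le W\tilde\omega_k$, followed by the Cauchy–Schwarz inequality and Lemma 4:
$$\sigma(f)\ge\mathbb E[f\chi(H)]-W\,{\rm Lip}(\chi)\,\mathbb E\big[|f|\,|S-H|\big]\ge\mathbb E[f\chi(H)]-W(L+2)\,{\rm Lip}(\chi).$$

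Fix $\eta>0$ and let $\chi(h)$ be $(h-\mu(H))/(\eta\,{\rm sd}(H))$ clipped to $[-1,1]$. The last term then vanishes as $d\to\infty$. By the central limit theorem, $f$ and the standardised energy converge jointly to standard normal variables with correlation $\sqrt{2/3}$. Since $f\chi(H)$ is bounded in $L^2$,
$$\liminf_{d\to\infty}\sigma(f)\ge\sqrt{2/3}\;\mathbb E\big[\,|G|\min(1,|G|/\eta)\,\big].$$
Let $\eta\downarrow0$. ∎

*Proof of Proposition 10.* Let $P(z)$ be the orthogonal projection onto the span of $x$ and $v$. The orthogonal matrix $2P(z)-{\rm Id}$ fixes both components of $z$, and hence both components of $\psi_k(z)$. So the span of $\psi_k(z)$ is contained in that of $z$. The same holds for $\psi_k^{-1}$, and therefore $P:=P(Z)=P(\check Z)$. It follows that $\mathcal V(f)\ge{\rm var}(\mathbb E(f\mid P))$.

Write $X$ for the position component of $Z$. The range of $P$ is a uniformly distributed plane, independent of $|X|$. Given $P$, the law of $X$ is rotation invariant within that plane. Thus $\mathbb E(XX^\top\mid P)=\frac d2P$, and $\mathbb E(f\mid P)=\frac d2P_{11}$ with $P_{11}\sim{\rm Beta}(1,d/2-1)$. This variable has variance $(d-2)/(d+2)$, while ${\rm var}_\pi(f)=2$. ∎
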